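# The Price of Personalization: An Exact Power Law for Federated Learning with Unlabeled Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypernetworks can personalize a model to a client that holds no labels, and recent methods also use such clients during training. Existing guarantees do not say how many labels this saves. We answer this question for federations whose input distributions form $K$ clusters and have bounded heterogeneity, without any separation or identifiability assumption. Suppose that each unlabeled client contributes $m$ inputs, with $m$ even, that the client models have VC dimension $d$, and that the remaining problem parameters are polylogarithmic in $K$. Then
$$\widetilde\Theta\big(K^{m/(m-1)}+Kd\big)$$
labeled clients are necessary and sufficient to compete with the best possible personalization rule. Without unlabeled clients, no bound in terms of $K$ and $d$ exists, and $m+1$ inputs give the same exponent as $m$. The upper bound rests on a new theorem about the moment problem: in any dimension, moments up to order $m$ locate $K$ atoms up to $\widetilde O(K^{m/(m-1)})$ bits in total. This is polynomially less than the $K^{1+2/m}$ given by existing covering methods for $m\ge4$, and the exponent is optimal.

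## 1 Introduction

In federated learning (McMahan et al., 2017), clients often have different data distributions and benefit from having their own models. Many of them never annotate their data. One response is to learn a *personalizer*, a map from a client's unlabeled dataset to a model for that client (Amosy et al., 2024; Scott et al., 2024). The FLowDUP method of Zakerinia, Scott and Lampert (2025) goes further and lets unlabeled clients take part in training, through a regularizer evaluated on small batches of their inputs.

The purpose of involving these clients is to save labels, but the existing theory does not quantify the saving. In the bound for FLowDUP, the full complexity of the hypernetwork is still divided by the number of *labeled* clients. Classical semi-supervised theory would first identify the client types from unlabeled data and then label them. With $K$ types, however, identification requires $2K-1$ inputs per client in general (Vandermeulen and Scott, 2019).

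We determine what happens below this threshold. **The number of inputs per unlabeled client sets the exponent of the label complexity.** Table 1 shows the result.

**Table 1:** Worst-case number of labeled clients for $K$ client types and constant VC dimension, up to polylogarithmic factors, in the regime of Corollary 4.3.

| Inputs per unlabeled client | $1$ | $2,3$ | $4,5$ | $6,7$ | $2t,\ 2t+1$ | $\ge\log K$ |
|---|---|---|---|---|---|---|
| Labeled clients | unbounded | $K^2$ | $K^{4/3}$ | $K^{6/5}$ | $K^{2t/(2t-1)}$ | $K$ |

Our contributions are the following.

- We give a learner that competes with every personalizer. Its number of labeled clients does not depend on the input space or on the class of input distributions. The complexity of that class is paid for by unlabeled clients alone.
- We prove a matching lower bound for every $m$, which holds even with infinitely many unlabeled clients.
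- We prove a dimension-free covering theorem, with the optimal exponent, for measures with prescribed moments.
- We show that the polynomial dependence of our guarantee on the heterogeneity and on the size of new clients is unavoidable.

## 2 Background

**Notation** The input set $\mathcal X$ is finite, but its size appears in none of our bounds. Labels lie in $\{\pm1\}$, and client models come from a class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ of VC dimension at most $d$, where $d\ge1$. The learner knows a finite, arbitrarily large class $\mathcal P$ of distributions on $\mathcal X$. We write $\bar m=2\lfloor m/2\rfloor$. The letters $C,c$ denote positive universal constants that may change from line to line.

A *federation* is a probability distribution over data distributions $D$ on $\mathcal X\times\{\pm1\}$ whose marginals $P=D_{|\mathcal X}$ lie in $\mathcal P$. We write $\Pi$ for the law of $P$. Each client independently draws its own $D$ and then samples i.i.d. from it. There are three kinds of clients:

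- $n_U$ *unlabeled clients* contribute $m$ inputs each, with joint law $Q(\Pi)=\mathbb E_{P\sim\Pi}P^{\otimes m}$.
- $n_L$ *labeled clients* hold $M+1$ labeled examples each.
- A *new client* holds $M$ inputs and needs a model.

We distinguish $m$ from $M$ because training and deployment use different amounts of data. For example, FLowDUP's regularizer is a function of one half of a mini-batch, while its final models are generated from whole datasets.

A personalizer is any map $h:\mathcal X^M\to\mathcal F$. Its risk is
$$\mathcal R(h)=\mathbb E_D\ \mathbb E_{X\sim P^{\otimes M}}\Pr_{(x,y)\sim D}\big[h(X)(x)\ne y\big].$$
We compete with $\mathcal R^*=\min_h\mathcal R(h)$, where the minimum is over *all* personalizers.

**Heterogeneity** Let $\bar P=\mathbb E_\Pi P$. We call $\Pi$, and the federation, *$R$-bounded* if $P\le R\bar P$ for every $P\in\operatorname{supp}\Pi$. For example, giving each client two of ten balanced classes yields $R=5$, and giving it one of four equally likely rotations yields $R=4$.

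We measure how well $K$ clusters describe a federation by
$$\alpha(K,\rho)=\min_{P_1,\dots,P_K\in\operatorname{supp}\Pi}\Pi\big\{P:\ \min_k\|P-P_k\|_1>\rho\big\}.$$
This is zero if there are at most $K$ distinct marginals. We assume nothing about the cluster weights, the distances between clusters, or the conditional distributions of the labels.

## 3 Personalization without identifying the clients

### 3.1 Training procedure

The unlabeled clients generally do not determine the cluster centers. We use them to build a short list of possible $K$-tuples of centers, and let the labeled clients choose among the resulting personalizers. From labeled client $i$ we use only its first $M$ inputs $X_i$ and its last example $(x_i,y_i)$.

> **Algorithm 1**
>
> 1. From the unlabeled clients, find an $R$-bounded $\Pi_0$ such that $Q(\Pi_0)$ is close to $Q(\Pi)$.
> 2. From the moments of $\Pi_0$, construct a list $\mathcal L\subseteq\mathcal P^K$ by Theorem A.1.
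> 3. For every $(\hat P_1,\dots,\hat P_K)\in\mathcal L$ and every assignment $a:[n_1]\to[K]$ of the first $n_1$ labeled clients to clusters, form the personalizer
> $$h(X)\in\arg\min_{f\in\mathcal F}\ \sum_{i\le n_1}\hat P_{a(i)}^{\otimes M}(X)\,\mathbf 1[f(x_i)\ne y_i].\tag{1}$$
> 4. Return the candidate with the fewest errors $h(X_i)(x_i)\neq y_i$ on the remaining labeled clients.

Appendix B specifies each step. The algorithm establishes a statistical guarantee and is not computationally efficient.

### 3.2 Model generation

Rule (1) depends on $X$ only through the average of $h_1(x)=(\log\hat P_k(x))_{k\le K}$ over $x\in X$, with $\log0=-\infty$. It therefore has the mean-pooled form $h_2\big(\frac1M\sum_{x\in X}h_1(x)\big)$ used by FLowDUP, with an embedding of dimension $K$.

## 4 Theory

Our main result applies to every federation of bounded heterogeneity. All proofs are in the appendix.

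**Theorem 4.1 (Upper bound).** *Let $m\ge2$, $K,M,R\ge1$, $\varepsilon\in(0,\frac12]$, and $\Gamma=MR\log(4K)/\varepsilon$. Suppose that*
$$n_L\ge\Gamma^C\big(K^{\bar m/(\bar m-1)}+Kd\big),\qquad n_U\ge K^8\,\Gamma^{Cm}\log(2|\mathcal P|).$$
*Then, for every $R$-bounded federation, the output $\hat h$ of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\hat h)\le\mathcal R^*+2\alpha(K,\Gamma^{-C})+\varepsilon.$$

The exponent cannot be improved, even for exact clusters and $R=2$.

**Theorem 4.2 (Lower bound).** *Let $K\ge4$ and $M\ge C\log^2K$. Consider learners that are given $Q(\Pi)$ exactly and achieve $\mathbb E\,\mathcal R(\hat h)\le\mathcal R^*+\frac1{10}$ on all $2$-bounded federations with at most $K$ distinct marginals.*

*(a) For all $m\ge2$ and $d\ge1$, there are $\mathcal X,\mathcal F,\mathcal P$ for which every such learner needs*
$$n_L\ge cM^{-4}\big(K^{\bar m/(\bar m-1)}+Kd\big).$$

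*(b) For $m=1$ and $d=1$, there are $\mathcal X,\mathcal F,\mathcal P$ with $|\mathcal P|$ arbitrarily large for which every such learner needs $n_L\ge cM^{-2}K\log|\mathcal P|$. In particular, this holds without unlabeled clients.*

**Corollary 4.3.** *Let $m\ge2$. Suppose that $M\ge C\log^2K$, $R\ge2$ and $1/\varepsilon\ge10$ are all at most polylogarithmic in $K$. For $R$-bounded federations with at most $K$ distinct marginals, the worst-case number of labeled clients needed for excess risk $\varepsilon$ is*
$$\widetilde\Theta\big(K^{\bar m/(\bar m-1)}+Kd\big).$$
*For fixed $m$, it is attained with $\operatorname{poly}(K)\log(2|\mathcal P|)$ unlabeled clients.*

Our last result shows that Theorem 4.1 must lose a polynomial in both $R$ and $M$.

**Theorem 4.4.** *For every $m\ge2$ there is $c_m>0$ with the following property. For all $R\ge2$ and $M\ge1/c_m$, there are $\mathcal X,\mathcal F,\mathcal P$ with $d=1$ for which expected excess risk at most $\frac14$, on all $R$-bounded federations with $\alpha(2,0)\le\frac1{100}$, requires $n_L\ge c_mR\sqrt M-1$. This holds even if $Q(\Pi)$ is known.*

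**Discussion.** Pairs of unlabeled inputs already remove $\log|\mathcal P|$ from the label complexity. About $\log K$ inputs reduce it to $\widetilde O(Kd)$, the cost of fitting $K$ separate models. This is exponentially fewer inputs than identification needs.

The exponent arises as follows. View the marginals as vectors, so that $Q(\Pi)$ gives their moments up to order $m$. We try to describe each center with about $z$ bits, relative to a model of $\Pi$ that agrees with everything revealed so far. If a center has no such description, it is large in a direction in which the model is very flat, and we reveal it.

This center uses up a known part of the $m$-th moment in that direction. The moment is fixed and $m$ is even, so the remaining mass must *contract* in that direction. We show that this raises an information potential by about $z^m/K^2$. The potential is at most about $z$, so only $K^2/z^{m-1}$ centers are ever revealed. This number equals $K$ at $z=K^{1/(m-1)}$.

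An odd moment has no such effect, because opposite perturbations cancel in it. The lower bound uses this cancellation, which explains the plateaus in Table 1.

## 5 Related work

**Personalization for unlabeled clients** Amosy et al. (2024) and Scott et al. (2024) generate models from unlabeled data but train on labeled clients only. Blanchard et al. (2021) analyze the same prediction problem for a fixed kernel on marginals. Zakerinia et al. (2025), whose setting prompted this work, prove a transductive PAC-Bayesian bound. There, unlabeled clients enter the within-client term but do not reduce the hypernetwork's complexity. Pentina and Lampert (2017) transfer from labeled to unlabeled tasks by weighted empirical risk minimization, as (1) does. Their guarantee includes terms for the discrepancies and labeling disagreements between tasks.

**Semi-supervised learning of mixtures** Using unlabeled data to shrink the set of candidate predictors is a standard idea (Balcan and Blum, 2010). For mixtures, Castelli and Cover (1995) and Dan et al. (2018) work with a mixture that can be identified from unlabeled data. With grouped samples, identification holds for $2K-1$ samples per group (Rabani et al., 2014; Vandermeulen and Scott, 2019), and for fewer under linear independence assumptions (Vandermeulen and Saitenmacher, 2022). Tosh et al. (2021) obtain $K$-dimensional features from two conditionally independent views, which compete with the Bayes predictor when each view is redundant for the label. We need neither identifiability nor redundancy.

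**Covers from moments** The closest mathematical result is due to Diakonikolas and Kane (2020). From moments of even order $m$, they cover the possible atoms of a $K$-atomic measure by $(K/\varepsilon)^{O_m(K^{2/m})}$ balls. Their exponent is optimal for the near-zero sets of polynomials that they consider. Naming all $K$ atoms in such a cover takes about $K^{1+2/m}$ bits. Theorem A.1 describes the atoms jointly and reaches $K^{1+1/(m-1)}$. In exchange, its dependence on the accuracy is polynomial rather than logarithmic, and we give no running time bound.

Our information potential is related to the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). Counting moment vectors to find indistinguishable mixtures, as our lower bound does, follows Regev and Vijayaraghavan (2017).

## 6 Conclusion

We determined the exponent of the label complexity of personalization for every number of inputs per unlabeled client. Clients that are far too small to identify the federation still carry most of the information that would otherwise have to come from labels.

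The results are information-theoretic. Algorithm 1 enumerates exponentially many candidates and ignores communication and privacy. We have not optimized $n_U$ or the degree of the polynomial in $M$, $R$ and $1/\varepsilon$, and our bound on $n_U$ is quasi-polynomial when $m$ is of order $\log K$. Theorem 4.4 uses a small fraction of outlying clients, so it remains open whether the same exponent holds for *exactly* $K$ marginals with unbounded $R$.

## A Measures with prescribed moments

This section proves the general covering theorem. Appendix B applies it to federations.

**Standard facts** We use three known results.

- **(F1)** *Maurey's lemma* (Pisier, 1981). In a Euclidean space, every convex combination of vectors of norm at most $\lambda$ is within $\lambda/\sqrt s$ of an average of $s$ of them, with repetitions allowed.
- **(F2)** *Nets for halfspaces* (Haussler and Welzl, 1987; Blumer et al., 1989). For every probability measure on the unit ball of $\mathbb R^n$ and every $\eta\in(0,\frac12)$, some set of at most $Cn\eta^{-1}\log(1/\eta)$ points of the ball meets every open halfspace of measure at least $\eta$.
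- **(F3)** *Information projection* (Csiszár, 1975). If $\nu$ minimizes $\mathrm{KL}(\cdot\|\nu_0)$ over a convex set, with finite value, then $\mathrm{KL}(\nu'\|\nu_0)\ge\mathrm{KL}(\nu\|\nu_0)+\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$ in that set.

We also need the fact that lowering the mean of a nonnegative function costs information. If $f\ge0$ and $\nu,\nu'$ have densities $p,q$, then $f\,(p-q)\le2f\sqrt p\,|\sqrt p-\sqrt q|$ pointwise. Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(\nu'\|\nu)$ give
$$\mathbb E_\nu f-\mathbb E_{\nu'}f\le2\sqrt{\mathbb E_\nu f^2\cdot\mathrm{KL}(\nu'\|\nu)}.\tag{2}$$

**Statement** Let $\mathbb B$ be the unit ball of a Euclidean space of any dimension. For a unit vector $\ell$ we write $\ell(v)=\langle\ell,v\rangle$. Fix an even $m\ge2$ and $w,\beta\in(0,\frac12]$, and put
$$N=\frac1{w\beta^2},\qquad B=N^{1/(m-1)},\qquad L=\log(mN),\qquad\zeta=\frac{w\beta^m}8.$$
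A point $u\in\mathbb B$ is *heavy* for a measure $\Lambda$ if $\Lambda\{v:\|v-u\|\le\beta\}\ge w$.

**Theorem A.1.** *Let $\mathcal C$ be a nonempty set of probability measures on $\mathbb B$ such that*
$$\big|\mathbb E_\Lambda\ell(v)^j-\mathbb E_{\Lambda'}\ell(v)^j\big|\le\zeta\quad\text{for all }\Lambda,\Lambda'\in\mathcal C,\ \|\ell\|=1,\ j\le m.\tag{3}$$
*For every $K\le1/w$, there is a list of at most*
$$\exp\big(Cm^3L^2N^{m/(m-1)}\big)$$
*$K$-tuples of points with the following property. Whenever $u_1,\dots,u_K$ are heavy for the same $\Lambda\in\mathcal C$, some listed tuple $(\hat u_k)$ satisfies $\max_k\|u_k-\hat u_k\|\le CL^2\beta$.*

We call a finite set of points a *codebook*. It *$\delta$-covers* $\Lambda$ if every heavy point of $\Lambda$ is within $\delta$ of it. The main step replaces one large codebook by a controlled number of smaller ones. Let $A=C_1m^2L$ for a sufficiently large constant $C_1$.

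**Lemma A.2.** *Suppose that $m\ge4$, that the dimension is at most $2N$, and that $\mathcal C$ is convex, weakly closed and satisfies (3). Let $\mathcal N$ be a codebook, $\delta\ge\beta$, and $B\le z\le N$. Put*
$$T=\frac{16m}{w}\Big(\frac Bz\Big)^{m-1}.$$
*There are at most $(|\mathcal N|+1)^T$ codebooks, each of size at most $\exp(Az/\beta^2)$, such that every $\Lambda\in\mathcal C$ that is $\delta$-covered by $\mathcal N$ is $6\delta$-covered by one of them.*

*Proof.* Set $\lambda=\sqrt{8mz}$ and $\sigma=\beta/\lambda$. Let $\nu_0$ be the centered Gaussian measure with covariance $\sigma^2\mathrm{Id}$, and define
$$\Phi(\Lambda)=\mathrm{KL}(\Lambda*\nu_0\,\|\,\nu_0).$$
By convexity, $0\le\Phi\le1/(2\sigma^2)=4mz/\beta^2$. The function $\Phi$ is weakly lower semicontinuous and $\mathcal C$ is weakly compact, so $\Phi$ has a minimizer on every nonempty closed subset of $\mathcal C$.

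*Step 1: a tree of models.* We build a tree whose nodes are nonempty closed convex subsets of $\mathcal C$, with root $\mathcal C$. At a node $\mathcal A$, fix a minimizer $\Lambda^\circ$ of $\Phi$ on $\mathcal A$. Let $\mathcal G$ be a net for $\Lambda^\circ$ from (F2), with $\eta=\sigma^{2m}/2$. Since $\sigma^{-2}\le8mN^2$, we have $\log(2|\mathcal G|)\le CmL$.

Put $\mathcal Z=\operatorname{conv}(\pm\lambda\mathcal G)$. The codebook of the node consists of all averages of $\lceil\lambda^2/\beta^2\rceil$ points of $\pm\lambda\mathcal G$. Its size is at most $\exp(Az/\beta^2)$, and by (F1) every point of $\mathcal Z$ is within $\beta$ of it.

Consider each $\hat u\in\mathcal N$ with $\operatorname{dist}(\hat u,\mathcal Z)>4\delta$. Let $\ell$ be the unit vector pointing from the nearest point of $\mathcal Z$ to $\hat u$, and put $\gamma=\ell(\hat u)/2$. The nearest point maximizes $\ell$ on $\mathcal Z$, so
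$$2\gamma=\operatorname{dist}(\hat u,\mathcal Z)+\lambda\max_{v\in\mathcal G}|\ell(v)|.$$
Consequently,
$$\gamma>2\delta\ge2\beta,\qquad\max_{v\in\mathcal G}|\ell(v)|\le2\gamma/\lambda.\tag{4}$$
The set
$$\mathcal A_{\hat u}=\{\Lambda\in\mathcal A:\ \Lambda\{\ell\ge\gamma\}\ge w\}$$
is closed and convex. If it is nonempty, we make it a child of $\mathcal A$.

*Step 2: every edge raises the potential.* Fix $\Lambda'\in\mathcal A_{\hat u}$, and write $\nu=\Lambda^\circ*\nu_0$ and $\nu'=\Lambda'*\nu_0$. By (4), the halfspaces $\{\pm\ell>2\gamma/\lambda\}$ miss $\mathcal G$, so their total $\Lambda^\circ$-mass is at most $\sigma^{2m}$. Moreover, $|\ell|\le1$ on $\mathbb B$, and a standard Gaussian has $L_{2m}$-norm at most $\sqrt{2m}$. Minkowski's inequality, $\sigma\le\gamma/(2\lambda)$ and $m\ge4$ therefore give
$$(\mathbb E_\nu\ell^{2m})^{1/2m}\le\frac{2\gamma}\lambda+\sigma+\sigma\sqrt{2m}\le\frac\gamma\lambda\Big(\frac52+\sqrt{\frac m2}\Big)\le\frac{2\sqrt m\,\gamma}\lambda.$$
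In other words,
$$\mathbb E_\nu\ell^{2m}\le\gamma^{2m}(2z)^{-m}.\tag{5}$$

We now make three estimates. First, since $z^m\ge N\ge1/w$,
$$\mathbb E_\nu\big[\ell^m\mathbf 1\{\ell\ge\gamma\}\big]\le\gamma^{-m}\,\mathbb E_\nu\ell^{2m}\le w\gamma^m/16.$$
Second, $\Lambda'\{\ell\ge\gamma\}\ge w$ and the Gaussian noise is symmetric, so
$$\mathbb E_{\nu'}\big[\ell^m\mathbf 1\{\ell\ge\gamma\}\big]\ge w\gamma^m/2.$$
Third, expanding $(\ell(v)+\sigma g)^m$ for a standard Gaussian $g$ and applying (3) to each term gives
$$|\mathbb E_\nu\ell^m-\mathbb E_{\nu'}\ell^m|\le\zeta\,\mathbb E(1+\sigma|g|)^m\le\zeta(1+\sigma\sqrt m)^m\le2^m\zeta\le w\gamma^m/8.$$

Let $f=\ell^m\mathbf 1\{\ell<\gamma\}$. The three estimates imply $\mathbb E_\nu f-\mathbb E_{\nu'}f\ge w\gamma^m/4$. Because $m$ is even, $f$ is nonnegative. Hence (2) and (5) give
$$\mathrm{KL}(\nu'\|\nu)\ge\frac{w^2(2z)^m}{64}\ge\frac{w^2z^m}4.$$
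By (F3), applied to the convex set $\{\Lambda*\nu_0:\Lambda\in\mathcal A\}$, we obtain $\Phi(\Lambda')\ge\Phi(\Lambda^\circ)+w^2z^m/4$.

The minimum of $\Phi$ thus rises by at least $w^2z^m/4$ along every edge. The depth of the tree is at most
$$\frac{4mz/\beta^2}{w^2z^m/4}=T,$$
so the tree has at most $(|\mathcal N|+1)^T$ nodes.

*Step 3: covering.* Suppose that $\mathcal N$ $\delta$-covers $\Lambda$, and take a deepest node $\mathcal A$ containing $\Lambda$. Assume that a heavy point $u$ of $\Lambda$ has $\operatorname{dist}(u,\mathcal Z)>5\delta$. Choose $\hat u\in\mathcal N$ within $\delta$ of $u$. Then $\operatorname{dist}(\hat u,\mathcal Z)>4\delta$, and on the $\beta$-ball around $u$ we have $\ell\ge2\gamma-\delta-\beta\ge\gamma$. So $\Lambda$ belongs to the child $\mathcal A_{\hat u}$, a contradiction. Every heavy point is therefore within $5\delta+\beta\le6\delta$ of the codebook of $\mathcal A$. ∎

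*Proof of Theorem A.1.* We first reduce the dimension. Fix $\Lambda_0\in\mathcal C$, and let $E$ be spanned by the eigenvectors of $\mathbb E_{\Lambda_0}vv^\top$ with eigenvalue above $w\beta^2/2$. The trace is at most one, so $\dim E\le2N$.

For a unit vector $\ell\perp E$ and any $\Lambda\in\mathcal C$, condition (3) gives $\mathbb E_\Lambda\ell^2\le w\beta^2$. A heavy point $u$ with $\ell(u)>2\beta$ would violate this. So all heavy points are within $2\beta$ of $E$.

Orthogonal projection onto $E$ preserves (3) and sends heavy points to heavy points. Taking the closed convex hull of $\mathcal C$ also preserves (3). At the cost of $2\beta$ in the final error, we may therefore assume that the dimension is at most $2N$ and that $\mathcal C$ is closed and convex. If $E=\{0\}$, a single tuple suffices.

A $\beta$-net of $\mathbb B$ with at most $(3/\beta)^{2N}$ points $\beta$-covers every measure. If $m=2$, we list all $K$-tuples from this net and are done, since $K\le N$.

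Let $m\ge4$, and define
$$z_0=N,\qquad z_{j+1}=B\,(z_j/B)^{1/(m-1)}.$$
All $z_j$ lie in $[B,N]$. At stage $j$ we maintain a family of codebooks of size at most $\exp(Az_j/\beta^2)$, such that each $\Lambda\in\mathcal C$ is $6^j\beta$-covered by one of them. Stage $0$ consists of the $\beta$-net.

To reach stage $j+1$, apply Lemma A.2 with $z=z_{j+1}$ to every codebook of stage $j$. Here $T=16mB/(wz_j)$, so the logarithm of the number of codebooks grows by at most
$$\frac{16mB}{wz_j}\cdot\frac{2Az_j}{\beta^2}=32mANB.$$

Stop at $J=\lceil\log_3\log_2N\rceil$. Then $z_J\le BN^{3^{-J}}\le2B$ and $6^J\le9\log_2^2N$. For each final codebook, list all $K$-tuples of its points. There are at most $\exp(2ANB)$ of them per codebook, since $K\le1/w$. The logarithm of the list size is at most $(32mJ+2)ANB\le Cm^3L^2N^{m/(m-1)}$, and the error is at most $(6^J+2)\beta\le CL^2\beta$. ∎

## B Proof of the upper bound

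We use two further standard facts, both found in Devroye and Lugosi (2001).

- **(F4)** Given $G$ candidate distributions and $n$ samples from $Q$, the minimum distance estimate selects a candidate whose $L_1$ error is at most three times the smallest one plus $C\sqrt{\log(2G/\delta)/n}$, with probability at least $1-\delta$.
- **(F5)** For a class of VC dimension $V\ge1$ and $n$ samples, the expected uniform deviation between empirical and true error is at most $C\sqrt{V/n}$.

*Proof of Theorem 4.1.* By discarding inputs, replace $m$ with $\min\{\bar m,2\lceil\log(4K)\rceil\}$. In the second case $K^{1/(m-1)}\le e$, so this changes the label bound by at most a constant factor. Now $m$ is even and $m\le4\Gamma$. For a large constant $C_0$, set
$$w=\frac\varepsilon{20K},\qquad\beta=\Gamma^{-C_0},\qquad\tau=\frac{\zeta^2}{8mR},$$
with $N,L,\zeta$ as in Appendix A. Write $\alpha=\alpha(K,\beta^2)$.

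*Step 1: fitting the unlabeled clients.* If $\Pi'$ is $R$-bounded with mean $\bar P'$, then for each $P\in\operatorname{supp}\Pi'$ the density of $P^{\otimes m}$ has squared norm at most $R^m$ in $L_2(\bar P'^{\otimes m})$. By (F1), $Q(\Pi')$ is within $\tau/10$ in $L_1$ of an average of $s=\lceil100R^m/\tau^2\rceil$ such products.

The set $\{Q(\Pi'):\Pi'\text{ is }R\text{-bounded}\}$ therefore contains a $\tau/5$-net of size at most $|\mathcal P|^s$. By (F4) and the assumed bound on $n_U$, with probability at least $1-\varepsilon/10$ we find an $R$-bounded $\Pi_0$ with
$$\|Q(\Pi_0)-Q(\Pi)\|_1\le\tau.\tag{6}$$
From now on, condition on unlabeled data for which (6) holds.

*Step 2: passing to moments.* Let $\mu=\mathbb E_{\Pi_0}P$. For $P\in\mathcal P$, define
$$P^\circ=\min\{P,R\mu\},\qquad v(P)=R^{-1/2}\,\frac{dP^\circ}{d\mu}\in L_2(\mu).$$
The density of $P^\circ$ takes values in $[0,R]$ and has integral at most one. Hence $\|v(P)\|\le1$, and
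$$\|v(P)-v(P')\|^2\le\|P-P'\|_1,\qquad\|P^\circ-P'^\circ\|_1\le\sqrt R\,\|v(P)-v(P')\|.\tag{7}$$

On $\operatorname{supp}\Pi_0$ we have $P^\circ=P$. On $\operatorname{supp}\Pi$ we have $P-P^\circ\le R(\bar P-\mu)_+$, so (6) gives $\|P-P^\circ\|_1\le R\tau$. For $j\le m$, the measures $\mathbb E_\Pi(P^\circ)^{\otimes j}$ and $\mathbb E_{\Pi_0}P^{\otimes j}$ are thus within $(1+mR)\tau$ in $L_1$. Their densities with respect to $\mu^{\otimes j}$ lie in $[0,R^j]$, so
$$\big\|\mathbb E_\Pi v(P)^{\otimes j}-\mathbb E_{\Pi_0}v(P)^{\otimes j}\big\|^2\le(1+mR)\tau\le\zeta^2/4.$$

Let $\mathcal C$ consist of all probability measures on the unit ball of $L_2(\mu)$ whose moment tensors up to order $m$ are within $\zeta/2$ of those of $v(P)$ under $\Pi_0$. This set is known to the learner, satisfies (3), and contains the law $\Lambda$ of $v(P)$ under $\Pi$.

*Step 3: the list.* Apply Theorem A.1 to $\mathcal C$. Replace each listed point $\hat u$ by a $\hat P\in\mathcal P$ minimizing $\|v(\hat P)-\hat u\|$. This gives $\mathcal L\subseteq\mathcal P^K$ with $\log|\mathcal L|\le\Gamma^CK^{m/(m-1)}$.

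Take centers $P_1,\dots,P_K$ attaining $\alpha$. Discard those whose $L_1$-ball of radius $\beta^2$ has $\Pi$-mass below $w$. The uncovered mass is now at most $\alpha+\varepsilon/20$. If no center remains, then $2\alpha\ge1$ and the theorem is trivial. Otherwise, repeat a remaining center so that there are again $K$ of them.

By (7), every $v(P_k)$ is heavy for $\Lambda$. So some tuple in $\mathcal L$ has $\|v(\hat P_k)-v(P_k)\|\le\delta$ for all $k$, where $\delta=CL^2\beta$. By (7) again, $\|\hat P_k^\circ-P_k^\circ\|_1\le\sqrt R\,\delta$. In particular, $\hat P_k^\circ$ has mass at least $1-R\tau-\sqrt R\,\delta$. Therefore
$$\|\hat P_k-P_k\|_1\le2R\tau+2\sqrt R\,\delta\le\frac\varepsilon{10M}.\tag{8}$$
The last inequality holds for large $C_0$, because $L\le CC_0\Gamma$ and $\Gamma\ge2$. Fix this tuple. It does not depend on the labeled data.

*Step 4: a good candidate.* For a client with marginal $P$, let $\theta$ be the first index with $\|P-P_\theta\|_1\le\beta^2$, or $\theta=1$ if there is none. Define $\widetilde{\mathcal R}(h)$ like $\mathcal R(h)$, but with $X$ drawn from $\hat P_\theta^{\otimes M}$. For large $C_0$ we have $\beta^2\le\varepsilon/(10M)$. By (8), the law of $X$ then changes by at most $\varepsilon/10$ in total variation for every covered client. Hence
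$$\sup_h|\widetilde{\mathcal R}(h)-\mathcal R(h)|\le\alpha+3\varepsilon/20.$$

Let $\theta_i$ be the index of labeled client $i$, and put
$$\widehat{\mathcal R}(h)=\frac1{n_1}\sum_{i\le n_1}\ \sum_X\hat P_{\theta_i}^{\otimes M}(X)\,\mathbf 1[h(X)(x_i)\ne y_i].$$
Draw $X^{(k)}\sim\hat P_k^{\otimes M}$ independently for $k\le K$. Then $\widehat{\mathcal R}(h)$ and $\widetilde{\mathcal R}(h)$ are the averages, over these draws, of the empirical and true errors of the classifier $(\theta,x)\mapsto h(X^{(\theta)})(x)$.

All such classifiers lie in the class $\{(\theta,x)\mapsto f_\theta(x):f_1,\dots,f_K\in\mathcal F\}$, whose VC dimension is at most $Kd$. By (F5), the choice $n_1=\lceil CKd/\varepsilon^2\rceil$ gives $\mathbb E\sup_h|\widehat{\mathcal R}(h)-\widetilde{\mathcal R}(h)|\le\varepsilon/20$.

For the assignment $a(i)=\theta_i$, rule (1) minimizes $\widehat{\mathcal R}$ over all personalizers. Its expected risk is therefore at most $\mathcal R^*+2\alpha+2\varepsilon/5$.

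*Step 5: selection.* There are at most $|\mathcal L|K^{n_1}$ candidates, and they are independent of the remaining labeled clients. By Hoeffding's inequality and a union bound, selecting among them adds at most
$$C\sqrt{\frac{\log(2|\mathcal L|)+n_1\log K}{n_L-n_1}}\le\frac\varepsilon2$$
to the expected risk. Failure of (6) adds at most $\varepsilon/10$. Finally, $\alpha\le\alpha(K,\Gamma^{-C})$ for $C\ge2C_0$. ∎

## C Proofs of the lower bounds

In each construction, the federation depends on a uniformly random sign vector $\xi$, and we bound the risk averaged over $\xi$. We write $W$ for everything available to the learner: $Q(\Pi)$, the labeled data and its own randomness.

*Proof of Theorem 4.2.* Information is measured in bits in this proof. Let $r=\lfloor\log_2(K/2)\rfloor$ and $K_0=2^r$, so that $K/4\le K_0\le K/2$. The assumption on $M$ ensures that
$$M\ge(r+1)^2,\qquad re^{-M/(2r)}+2^{-M}\le\tfrac1{100}.\tag{9}$$
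For an integer $b\ge1$, let $\mathcal X$ be the disjoint union of the *address points* $[r]\times\{\pm1\}$ and the *data points* $[b]\times\{\pm1\}$. The vector $\xi$ has one entry $\xi_{a,i}$ for each address $a\in\{\pm1\}^r$ and each $i\in[b]$.

*The term $Kd$.* Take $b=d$. A client has a uniformly random address $a$. With probability $\frac12$, its example is an address point $(j,a_j)$ with label $+1$. Otherwise it is a data point $(i,+1)$ with label $\xi_{a,i}$. The indices $i,j$ are uniform. Let $\mathcal F$ contain all functions that equal $+1$ outside the $d$ data points $(i,+1)$.

This federation is $2$-bounded, and $Q(\Pi)$ does not depend on $\xi$. By (9), a new client reveals its whole address with probability at least $0.99$, so $\mathcal R^*\le0.01$.

If $n_L(M+1)\le K_0d/4$, then with probability at least $3/8$ the test label is an entry of $\xi$ that was never observed. The risk is then at least $3/16>0.11$. Hence $n_L\ge cKd/M$.

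*The main construction.* Now let $\mathcal F$ consist of the two constant functions. A client has a uniformly random type $(a,y)\in\{\pm1\}^r\times\{\pm1\}$, and all its labels equal $y$. Each input is, with equal probability, an address point $(j,a_j)$ or a data point $(i,y\,\xi_{a,i})$, with $i,j$ uniform.

The class $\mathcal P$ of all such marginals has size $2^{r+b}$. Each federation has at most $2K_0\le K$ marginals. It is $2$-bounded, because $\bar P$ is uniform on each of the two parts of $\mathcal X$. Given $\xi$, the full address and one data point determine $y$. So (9) gives $\mathcal R^*\le0.01$.

We claim that every successful learner has
$$I(\xi;W)>\frac{K_0b}{8M}.\tag{10}$$
Let $Z$ record the new client's address and, for each of its inputs, the part of $\mathcal X$ and the index shown. Let $S$ be the set of pairs $(a,i)$ shown by its data points. The variable $Z$ is independent of $(\xi,W,y)$. Given $Z$, the client's inputs are determined by $y\,\xi_S$, and
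$$I(y;\,y\,\xi_S\mid W,Z)\le\mathbb E|S|-H(\xi_S\mid W,Z)=I(\xi_S;W\mid Z).$$

Order the entries of $\xi$ arbitrarily. They are independent, so the chain rule gives $I(\xi_S;W)\le\sum_{e\in S}I(\xi_e;W\mid\xi_{<e})$ for each fixed $S$. Each entry belongs to $S$ with probability at most $M/(K_0b)$. Averaging over $S$,
$$I(\xi_S;W\mid Z)\le\frac M{K_0b}\,I(\xi;W).$$
If (10) fails, the learner has at most $1/8$ of a bit of information about $y$. By Fano's inequality its risk is then at least $1/4$. This proves (10).

The types and indices of the labeled examples are independent of $\xi$. Given them, each example carries at most one bit. Thus
$$I(\xi;W)\le H(Q(\Pi))+n_L(M+1),\tag{11}$$
where $H(Q(\Pi))$ is the entropy of $Q(\Pi)$ viewed as a function of the random vector $\xi$.

For $m=1$, the law $Q(\Pi)=\bar P$ is constant. Then (10) and (11), with any $b\ge r$, prove part (b).

*Counting the unlabeled laws.* Let $m\ge2$. Type $(a,y)$ gives probability $(1+sa_j)/(4r)$ to the address point $(j,s)$, and probability $(1+sy\,\xi_{a,i})/(4b)$ to the data point $(i,s)$. Expand a product of $m$ such factors and average over $(a,y)$. All odd powers of $y$ vanish. So $Q(\Pi)$ depends on $\xi$ only through the sums
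$$\sum_a\ \prod_{j\in J}a_j\prod_{i\in I}\xi_{a,i},\qquad J\subseteq[r],\quad I\subseteq[b],\quad|I|\ge2\text{ even},\quad|I|+|J|\le m.$$

If $b\ge r+1$, there are at most $\bar m(r+1)b^{\bar m}$ such sums. Each takes at most $2^{r+1}$ values, so (9) gives $H(Q(\Pi))\le\bar mMb^{\bar m}$. Choose
$$b=\Big\lfloor\Big(\frac{K_0}{16\,\bar mM^2}\Big)^{1/(\bar m-1)}\Big\rfloor,\qquad\text{so that}\qquad b+1\ge\frac{K^{1/(\bar m-1)}}{128M^2}.$$

If this $b$ is at least $r+1$, then $H(Q(\Pi))\le K_0b/(16M)$. Inequalities (10) and (11) give
$$n_L\ge\frac{K_0b}{32M^2}\ge cM^{-4}K^{\bar m/(\bar m-1)}.$$
If $b\le r$, then $K^{1/(\bar m-1)}\le128M^3$, and the same bound follows from the first construction. Taking the harder of the two constructions proves part (a). ∎

*Proof of Theorem 4.4.* Information is measured in nats in this proof. Let $U$ be uniform on $\mathcal X=[b]\times\{\pm1\}$, with $b$ chosen below, and let $\mathcal F$ consist of the two constant functions. For $\xi\in\{\pm1\}^b$, put $\phi_\xi(i,s)=s\xi_i$ and $P_\pm=(1\pm\eta\phi_\xi)U$. Write
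$$\tfrac12\big(P_+^{\otimes m}+P_-^{\otimes m}\big)=(1+\Delta)\,U^{\otimes m}.$$
The function $\Delta$ is symmetric, has mean zero, and satisfies $|\Delta|\le(1+\eta)^m-1$.

*Hiding $\xi$.* For $z\in\mathcal X^m$ and nonempty $S\subseteq[m]$, let
$$P_{z,S}=\frac1{|S|}\sum_{j\in S}\delta_{z_j},\qquad c_S=\frac{(-1)^{m-|S|}|S|^m}{m!}.$$
By inclusion–exclusion, $\sum_Sc_SP_{z,S}^{\otimes m}$ is the symmetrization of $\delta_{z_1}\otimes\dots\otimes\delta_{z_m}$. Put $\kappa=0.01/(2^m-1)$, and choose $\eta=\eta(m)\in(0,1)$ so small that $|c_S\Delta|\le\kappa$ for all $S$.

Give each of $P_\pm$ weight $0.495$ and the constant label $\pm1$. Give $P_{z,S}$ the constant label $+1$ and weight
$$U^{\otimes m}(z)\big(\kappa-0.99\,c_S\Delta(z)\big)\ge0.$$
The latter weights sum to $0.01$. The terms involving $\Delta$ cancel in $Q(\Pi)$. So $Q(\Pi)$ does not depend on $\xi$, and $\bar P=U$.

Finally, replace every marginal $P$ by $(1-t)U+tP$, where $t=3/(\eta\sqrt M)$. This applies the same Markov kernel to each input, so it preserves both properties. For $M\ge36/\eta^2$, take
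$$b=\Big\lfloor\frac{R-1}{2t}\Big\rfloor\ge\frac{\eta R\sqrt M}{24}.$$
All densities relative to $U$ are at most $\max\{2,1+2bt\}\le R$, and $\alpha(2,0)\le0.01$. Let $\mathcal P$ contain all marginals that arise. Predicting the sign of $\sum_{x\in X}\phi_\xi(x)$ shows, by Hoeffding's inequality, that $\mathcal R^*\le0.01+e^{-9/2}<0.03$.

*Bounding the information.* Compare a labeled client, including its type, with one generated using $\eta=0$ and the same $t$. The types contribute at most $\log2$ to the divergence, and the inputs at most $(M+1)(t\eta)^2\le18$. Hence $I(\xi;W)\le19n_L$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $W$, and put $\omega=\langle\xi,\xi'\rangle/b$. For independent uniform vectors, $\mathbb Ee^{s|\omega|}\le2e^{s^2/(2b)}$. The Donsker–Varadhan inequality and $I(\xi;\xi')\le I(\xi;W)$ therefore give
$$\mathbb E|\omega|\le\sqrt{2(19n_L+\log2)/b}.$$

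Given $W$, the dataset of a new client of either main type has $\chi^2$-divergence from $U^{\otimes M}$ equal to
$$\mathbb E\big[(1+9\omega/M)^M\mid W\big]-1\le e^9\,\mathbb E\big[\,|\omega|\mid W\big].$$
If $n_L+1\le cb$ for a small enough constant $c$, the datasets of the two main types are, on average over $W$, within $0.2$ of each other in total variation. The risk is then at least $0.99\cdot0.4>\mathcal R^*+\frac14$. So $n_L\ge cb-1\ge c_mR\sqrt M-1$. ∎
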